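# Sufficient dimension reduction in monotone single-index models with arbitrary predictors: a near root-n rate and a conditional cube-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sufficient dimension reduction rests on the premise that a good reduction of the predictors is easier to find than the regression itself. We examine this premise when the response is stochastically increasing in a single index, with no smoothness and no condition on the distribution of the $p$ predictors. A reduction is judged by the $L_1$ error with which nondecreasing functions of it reproduce the conditional distribution of the response. The regression cannot be estimated faster than $n^{-1/3}$, yet for $p\le n$ the minimax error of the reduction is $\sqrt{p/n}$, up to a logarithmic factor. We then show that efficient algorithms lose this gain. If halfspaces with Massart noise are hard to learn, as is known under a standard cryptographic assumption, then no polynomial-time method, linear or nonlinear, has worst-case error $n^{-1/3-\varepsilon}$. This holds even with Gaussian errors and $p\le n^{\varepsilon}$. The exponent $1/3$ is sharp: for rational predictors it is attained in polynomial time, up to powers of $p$ and $\log n$.

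**KEYWORDS**

computational lower bounds, dimension reduction, linearity condition, minimax rates

## 1 | INTRODUCTION

Let $Y$ be a real response and $X$ a $p$-dimensional predictor. Linear sufficient dimension reduction (SDR) looks for a matrix $\beta$ with few columns such that

$$Y\perp\!\!\!\perp X\mid\beta^TX.\tag{1}$$

Nonlinear SDR allows a general function $\phi(X)$ in place of $\beta^TX$. Since the work of Li (1991), much of the appeal of SDR has been that the reduction can be estimated at a parametric rate without estimating the link between $\beta^TX$ and $Y$.

Li, Artemiou, and Li (2011) obtained reductions by dichotomizing $Y$ and fitting support vector machines. Randall, Artemiou, and Qiao (2020) used instead the distance-weighted discrimination (DWD) of Marron, Todd, and Ahn (2007). They wanted a method that is fast and remains accurate as $p$ grows, and they stressed that SDR is concerned with aligning hyperplanes rather than with prediction. Their linear method relies on the linearity condition, which requires $\mathrm E(X\mid\beta^TX)$ to be linear. We ask what remains of accuracy and speed when nothing is assumed about $X$.

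We work with the basic model in which the Bayes boundaries of all dichotomies $\{Y>q\}$, at all misclassification costs, are parallel hyperplanes:

$$\mathrm P(Y>q\mid X=x)=G_q(\beta^Tx),\qquad G_q\text{ nondecreasing for every }q.\tag{2}$$

Here $\beta\in\mathbb R^p$. The model includes transformation models and binary regression with an unknown increasing link; see also Henzi, Kleger, and Ziegel (2023).

Root-$n$ estimators that avoid the linearity condition include maximum rank correlation (Han, 1987; Sherman, 1993), the semiparametric estimators of Ma and Zhu (2012) and the score estimators of Balabdaoui, Groeneboom, and Hendrickx (2019). Their theory needs smoothness and a regular predictor distribution. For monotone least squares, Balabdaoui, Durot, and Jankowski (2019) obtained the rate $n^{-1/3}$. Efficient algorithms are known for Lipschitz links with bounded predictors (Kalai & Sastry, 2009; Kakade, Kalai, Kanade, & Shamir, 2011; Hu, Tian, & Yang, 2024) and for Gaussian predictors (Wang, Zarifis, Diakonikolas, & Diakonikolas, 2025). Computational gaps have been shown for statistical query algorithms, both for Gaussian models with nonmonotone links (Damian, Pillaud-Vivien, Lee, & Bruna, 2024) and for halfspaces with random label noise (Diakonikolas, Diakonikolas, Kane, Wang, & Zarifis, 2023).

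We measure the error of the reduction alone, through the loss (3) below, and obtain two main results.

1. **Statistically, reduction is easier than regression.** Uniformly over (2), a direction can be found with error $O(\{p\log(en/p)/n\}^{1/2})$, which is optimal up to the logarithm. The regression has worst-case error at least of order $n^{-1/3}$ (Theorems 1 and 2).
2. **Computationally, it is not.** Under a hardness hypothesis that follows from the subexponential hardness of Learning with Errors, no polynomial-time linear or nonlinear reduction improves on the worst-case exponent $1/3$, even when $p$ is bounded by an arbitrarily small power of $n$ (Theorem 3).

To our knowledge both results are new. The first comes from a contrast that compares two directions optimally for all links at once. The second comes from hiding a hard classification problem below the resolution at which the link can be estimated.

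Section 2 introduces the loss and the estimator, and Section 3 gives the statistical theory. Section 4 proves the computational barrier, and Section 5 shows that its exponent is sharp. Section 6 contains a discussion.

## 2 | SDR WITHOUT THE LINEARITY CONDITION

In this section we define the loss, construct the contrasts and describe the estimator. Throughout, $(X_i,Y_i)$, $i=1,\dots,n$, is an iid sample, $n\ge3$ and $2\le p\le n$. The letter $C$ denotes absolute constants.

### 2.1 | The error of a reduction

Let $m_q(x)=\mathrm P(Y>q\mid X=x)$, taken from a regular conditional distribution. For a score $\phi:\mathbb R^p\to\mathbb R$ define

$$\Delta_q(\phi)=\inf_h\mathrm E\,|m_q(X)-h(\phi(X))|,\qquad\Delta(\phi)=\sup_q\Delta_q(\phi),\tag{3}$$

where $h$ ranges over nondecreasing functions from $\mathbb R$ to $[0,1]$. We write $\Delta(w)$ when $\phi(x)=w^Tx$. For an estimated score, the expectation is over a new observation.

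Under (2) we have $\Delta(\beta)=0$. Since conditional expectation contracts $L_1$,

$$\sup_q\mathrm E\,|\mathrm P(Y>q\mid X)-\mathrm P(Y>q\mid\phi(X))|\le2\Delta(\phi),$$

so a small loss implies approximate sufficiency.

We use (3) because the usual criteria degenerate for arbitrary predictors. The direction of $\beta$ need not be identified. Moreover, if $X$ is discrete then almost every projection is one-to-one on its support and satisfies (1) trivially, so $h$ has to be restricted. Corollary 1 converts (3) into an angle under a mild condition.

### 2.2 | Contrasts that do not depend on the link

For $w\in\mathbb R^p$ and $f\in\mathbb R^n$ let

$$\mathcal M_w=\{h\in\mathbb R^n:h_i\le h_j\text{ whenever }w^TX_i\le w^TX_j\},\qquad D_w(f)=\min_{h\in\mathcal M_w}\|f-h\|_1.$$

The set $\mathcal M_w$ is a polyhedral cone containing the constant vectors. Linear programming duality gives

$$D_w(f)=\max_{a\in\mathcal A_w}a^Tf,\qquad\mathcal A_w=\{a:\|a\|_\infty\le1,\ a^Th\le0\text{ for all }h\in\mathcal M_w\}.\tag{4}$$

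In particular $D_w$ is sublinear, and the coordinates of every $a\in\mathcal A_w$ sum to zero.

For two directions $w,v$, let $a(w,v)$ maximize $\sum_ia_iv^TX_i$ over $\mathcal A_w$, with ties broken lexicographically. This contrast depends only on the predictors. The next lemma shows that it solves (4) for every nondecreasing function of $v^TX$. The proof uses the level-set decomposition of the $L_1$ distance to monotonicity (see Berman, Raskhodnikova, & Yaroslavtsev, 2014).

**Lemma 1.** *If $f\in\mathcal M_v$, then $a(w,v)^Tf=D_w(f)$. For every $f\in\mathbb R^n$,*

$$D_w(f)-2D_v(f)\le a(w,v)^Tf\le D_w(f).\tag{5}$$

*Proof.* Write $a=a(w,v)$ and $z_i=v^TX_i$. Let $t_0<\dots<t_r$ be the distinct values of $z$, and let $\chi_k$ be the indicator vector of $\{i:z_i\ge t_k\}$. Take $h\in\mathcal M_w$ attaining $D_w(z)$. Each indicator vector $I(h>t)$ lies in $\mathcal M_w$, so

$$\begin{aligned}D_w(z)=\int\|I(z>t)-I(h>t)\|_1\,dt&\ge\sum_{k=1}^r(t_k-t_{k-1})D_w(\chi_k)\\&\ge\sum_{k=1}^r(t_k-t_{k-1})a^T\chi_k=a^Tz=D_w(z).\end{aligned}$$

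Equality holds throughout, and hence $a^T\chi_k=D_w(\chi_k)$ for every $k$.

Any $f\in\mathcal M_v$ is a constant vector plus $\sum_k\lambda_k\chi_k$ with $\lambda_k\ge0$. Therefore

$$D_w(f)\le\sum_k\lambda_kD_w(\chi_k)=a^Tf\le D_w(f).$$

For general $f$, let $f'\in\mathcal M_v$ attain $D_v(f)$. Then

$$a^Tf\ge D_w(f')-D_v(f)\ge D_w(f)-2D_v(f).$$

The upper bound in (5) follows from (4). ■

To limit the number of comparisons we discretize the directions. Let $K(w,v)$ be the number of ordered pairs $(i,j)$ for which $I(w^TX_i>w^TX_j)\ne I(v^TX_i>v^TX_j)$.

**Lemma 2.** *For $f\in[0,1]^n$ we have $D_v(f)\le D_w(f)+2\sqrt{K(w,v)}$.*

*Proof.* Put $K=K(w,v)$. By truncation, $D_w(f)$ is attained at some $h\in[0,1]^n$, and $h=\int_0^1I(h>t)\,dt$. By convexity it suffices to show that the indicator of each set $S=\{i:h_i>t\}$ is within $2\sqrt K$ of $\mathcal M_v$.

This is clear if $|S|\le\sqrt K$. Otherwise let $s$ be the smallest number such that more than $\sqrt K$ indices $i\in S$ have $v^TX_i\le s$. Every $j\notin S$ with $v^TX_j\ge s$ forms a pair counted by $K$ with each of those indices. There are thus at most $\sqrt K$ such $j$. Also, at most $\sqrt K$ indices in $S$ have $v^TX_i<s$. Hence $\{i:v^TX_i\ge s\}$ differs from $S$ in at most $2\sqrt K$ places. ■

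### 2.3 | Sample estimation algorithm

We use the left-versus-right labels of Li et al. (2011) at every cut point, coded as $\tilde Y_i^q=I(Y_i>q)$.

1. Using only the predictors, choose a maximal set $\mathcal N\subset\mathbb R^p$ whose distinct members satisfy $K(w,v)>np$.
2. For each $w\in\mathcal N$ compute
$$V(w)=n^{-1}\max_{v\in\mathcal N}\sup_q\,a(w,v)^T\tilde Y^q.$$
3. Return a minimizer $\hat w$ of $V$ over $\mathcal N$.

The algorithm fits no link and has no tuning parameter. It can be carried out by enumerating the $n^{O(p)}$ orderings of the sample that linear scores induce.

## 3 | ASYMPTOTIC ANALYSIS

In this section we bound the error of $\hat w$ and show that the bound is nearly optimal. Let $m^q=(m_q(X_i))_{i\le n}$ and $\xi^q=\tilde Y^q-m^q$. The version of (3) for the empirical distribution of the predictors is $\Delta_n(w)=n^{-1}\sup_qD_w(m^q)$. We begin with two standard estimates, neither of which needs (2).

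**Lemma 3.** *Conditionally on the predictors, for every fixed $a\in\mathbb R^n$ and $t>0$,*

$$\mathrm P\Big\{\sup_q|a^T\xi^q|>(4+t)\|a\|_2\Big\}\le e^{-2t^2}.$$

*Proof.* By symmetrization, the mean of the supremum is at most $2\,\mathrm E\sup_q|\sum_i\sigma_ia_iI(Y_i>q)|$, where the $\sigma_i$ are independent random signs. After sorting the $Y_i$, this is a maximum of partial sums, so Doob's inequality bounds the mean by $4\|a\|_2$. Changing $Y_i$ changes the supremum by at most $|a_i|$. The bounded differences inequality completes the proof. ■

**Lemma 4.** *The variable $R_n=\sup_w|\Delta_n(w)-\Delta(w)|$ satisfies $\mathrm ER_n\le C\sqrt{p/n}$.*

*Proof.* For nondecreasing $h$ with values in $[0,1]$,

$$|m_q(x)-h(w^Tx)|=\int_0^1\big|I\{m_q(x)>t\}-I\{h(w^Tx)>t\}\big|\,dt.\tag{6}$$

Fix $t$. The sets $\{m_q>t\}$ are nested in $q$, and the sets $\{h(w^Tx)>t\}$ are halfspaces, possibly trivial. Their symmetric differences therefore form a class of Vapnik–Chervonenkis (VC) dimension at most $Cp$. The expected uniform deviation of empirical from true probabilities over such a class is at most $C\sqrt{p/n}$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). Integrating over $t$ gives a bound that is uniform in $q$, $h$ and $w$. ■

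**Theorem 1.** *For every joint distribution of $(X,Y)$,*

$$\mathrm E\,\Delta(\hat w)\le3\inf_w\Delta(w)+C\sqrt{\frac{p\log(en/p)}{n}}.$$

*Under (2), the first term is zero.*

*Proof.* Haussler (1995) showed that a class of VC dimension $p$ contains at most $e(p+1)(2e/\epsilon)^p$ sets that are pairwise $\epsilon$-separated in the $L_1$ metric of a probability measure. Apply this to open halfspaces through the origin, with the uniform measure on the $n^2$ differences $X_i-X_j$ and $\epsilon=p/n$. We obtain $\log|\mathcal N|\le Cp\log(en/p)$.

The contrasts depend only on the predictors and have Euclidean norm at most $\sqrt n$. By Lemma 3 and a union bound,

$$Z_n:=n^{-1}\max_{w,v\in\mathcal N}\sup_q|a(w,v)^T\xi^q|\quad\text{satisfies}\quad\mathrm EZ_n\le C\sqrt{p\log(en/p)/n}.$$

Let $v^*$ minimize $\Delta_n$ over $\mathcal N$. The two sides of (5) give

$$\Delta_n(\hat w)-2\Delta_n(v^*)-Z_n\le V(\hat w)\le V(v^*)\le\Delta_n(v^*)+Z_n.$$

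By Lemma 2 and the maximality of $\mathcal N$, we have $\Delta_n(v^*)\le\inf_w\Delta_n(w)+2\sqrt{p/n}$. Hence

$$\Delta(\hat w)\le3\inf_w\Delta(w)+4R_n+6\sqrt{p/n}+2Z_n.$$

Take expectations and use Lemma 4. ■

Our lower bounds use the following submodel of (2):

$$Y=g(\beta^TX)+e,\qquad g\text{ nondecreasing},\quad e\sim N(0,1)\text{ independent of }X.\tag{7}$$

Here $m_0(x)=\Phi(g(\beta^Tx))$, and $\Phi'>1/5$ on $[-1,1]$. We also use the fact that, if $\phi(x)\le\phi(x')$ and $h$ is nondecreasing, then

$$|m_0(x)-h(\phi(x))|+|m_0(x')-h(\phi(x'))|\ge m_0(x)-m_0(x').\tag{8}$$

Part (b) of the next theorem is the classical isotonic lower bound, included for comparison.

**Theorem 2.** *With suprema taken over the models (7):*

*(a) every estimated score $\hat\phi$ satisfies $\sup\mathrm E\,\Delta_0(\hat\phi)\ge\sqrt{p/n}/40$;*

*(b) every estimator $\hat m$ of $m_0$ satisfies $\sup\mathrm E\,|\hat m(X)-m_0(X)|\ge n^{-1/3}/200$.*

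*Proof.* (a) Let $X$ be uniform on the $2p$ signed coordinate vectors. Take $Y=\delta\beta^TX+e$, with $\delta=\frac12\sqrt{p/n}$ and $\beta$ uniform on $\{\pm1\}^p$. Changing one sign of $\beta$ gives Kullback–Leibler divergence $2\delta^2n/p=1/2$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$.

Guess each sign by comparing the values of $\hat\phi$ at the two corresponding support points. By (8), each wrong guess contributes at least $\delta/(5p)$ to $\Delta_0(\hat\phi)$. The average risk is thus at least $\delta/20$.

(b) Let $J=\lceil n^{1/3}\rceil$, let the index be uniform on $\{1,\dots,J\}$, and put $g(j)=(j-\frac12)/J\pm1/(5J)$ with independent random signs. Changing one sign gives divergence $2n/(25J^3)\le1/2$. Guess each sign by the candidate value of $m_0$ nearer to $\hat m$. Each wrong guess contributes at least $1/(25J^2)$, so the average risk is at least $1/(100J)$. ■

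Thus uniformly consistent reduction in (2) is possible exactly when $p/n\to0$. Theorem 1 also gives a nearly parametric rate for the direction itself.

**Corollary 1.** *Fix a distribution satisfying (2). Suppose there is an open ball on which the law of $X$ dominates a positive multiple of Lebesgue measure, and on which $G_q(\beta^Tx)$ is nonconstant for some $q$. Then $\mathrm E\,\angle(\hat w,\beta)=O(\sqrt{\log n/n})$, with the convention $\angle(0,\beta)=\pi$.*

*Proof.* Choose two points of the ball at which $m_q$ takes values $t_1<t_2$. For $t\in(t_1,t_2)$, the set $\{m_q>t\}$ is a halfspace with normal $\beta$. Its boundary meets the segment between the two points at some $x_t$. A smaller ball centered at $x_t$, with radius independent of $t$, lies inside the original ball.

For $w\ne0$, consider the two wedges in which $\beta^T(x-x_t)$ and $w^T(x-x_t)$ have opposite signs. Each fills a fraction $\angle(w,\beta)/(2\pi)$ of the smaller ball. Any set $\{h(w^Tx)>t\}$ disagrees with $\{m_q>t\}$ on at least one entire wedge. For $w=0$ it disagrees on half of the smaller ball. By (6), $\Delta(w)\ge\kappa\,\angle(w,\beta)$ for some $\kappa>0$ and all $w$. Now apply Theorem 1. ■

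## 4 | A COMPUTATIONAL BARRIER FOR LINEAR AND NONLINEAR SDR

In this section we show that, under a hardness hypothesis, polynomial-time methods cannot approach the rate in Theorem 1.

A vector is *$b$-bit* if its coordinates are ratios of integers of absolute value at most $2^b$. A *polynomial-time estimator* is a randomized algorithm that reads $b$-bit predictors and any digits of the responses that it needs, and stops within a time polynomial in $n,p,b$. It returns a score $\hat\phi$ that can also be evaluated in polynomial time. The score need not be linear, so kernel methods are covered.

### 4.1 | Review of Massart noise

A distribution of $(U,\ell)\in\mathbb R^k\times\{\pm1\}$ is *$\eta$-Massart* if there is a halfspace classifier $f$ with $\mathrm P\{\ell\ne f(U)\mid U\}\le\eta$ almost surely. Write $\mathrm{OPT}=\mathrm P\{\ell\ne f(U)\}$.

**Hypothesis M.** *For no fixed $\eta\in(0,1/2)$ is there a randomized algorithm with the following property. Given $\alpha>0$ and samples from any $\eta$-Massart distribution on $b$-bit vectors in $\mathbb R^k$, it runs in time polynomial in $k,b,1/\alpha$ and, with probability at least $2/3$, returns a halfspace with error at most $\mathrm{OPT}+\alpha$.*

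Diakonikolas, Kane, Manurangsi, and Ren (2022) proved a stronger statement from the subexponential hardness of Learning with Errors, a standard assumption of lattice cryptography. Their result is that, for small constant $\eta$, no polynomial-time learner attains error below a constant multiple of $\eta$, even when $\mathrm{OPT}\to0$ as $k\to\infty$. As usual, their real inputs are understood to be given to polynomially many digits. We use only Hypothesis M.

### 4.2 | The barrier

The following lemma shows that a few wrong signs can be imitated, to any fixed number of moments, by changing positive amplitudes. Moment matching is a familiar device in minimax lower bounds (Lepski, Nemirovski, & Spokoiny, 1999). Here it makes nonmonotone simulated data look like data from a monotone model.

**Lemma 5.** *For every integer $R\ge1$ there is $\eta_R\in(0,1/2)$ with the following property. Let $\theta$ be uniform on $[1,2]$, and let $\sigma$ be an independent sign with $\mathrm P(\sigma=-1)=\eta\le\eta_R$. Then some distribution $\pi_\eta$ on $[1,2]$ has the same first $R$ moments as $\sigma\theta$.*

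*Proof.* The Gram matrix of $1,t,\dots,t^R$ on $[1,2]$ is invertible. Hence there is a polynomial $P$ such that

$$\int_1^2t^rP(t)\,dt=2\,\mathrm E\theta^r\,I(r\text{ is odd}),\qquad r=0,\dots,R.$$

Put $\eta_R=\min\{1/4,\,1/\max_{[1,2]}|P|\}$. For $\eta\le\eta_R$, the function $1-\eta P$ is a probability density on $[1,2]$. For $r\le R$, its $r$th moment is $\mathrm E\theta^r$ if $r$ is even and $(1-2\eta)\mathrm E\theta^r$ if $r$ is odd. ■

**Lemma 6.** *Let $A,A'$ take values in $[-2,2]$ and have the same first $R$ moments. Let $e\sim N(0,I_N)$ be independent of them, and suppose $u_0=2\delta\sqrt N\le1$ with $\delta>0$. Then the total variation distance between the laws of $\delta A\mathbf 1+e$ and $\delta A'\mathbf 1+e$ is at most $2u_0^{R+1}$.*

*Proof.* Relative to $N(0,I_N)$, the first law has density

$$\sum_{r\ge0}(\delta\sqrt N)^r\,\mathrm EA^r\,H_r(S)/r!,$$

where $S$ is the standardized sum of the coordinates and $H_r$ is the $r$th Hermite polynomial. The second density has the same form. The $H_r(S)$ are orthogonal with squared norms $r!$. The squared $L_2$ distance between the densities is therefore at most

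$$4\sum_{r>R}u_0^{2r}/r!\le16u_0^{2R+2}.$$

Total variation is at most half the $L_2$ distance. ■

**Theorem 3.** *Assume Hypothesis M, and let $0<\varepsilon\le1/3$. Consider the models (7) in which $0\le g\le1$, the distribution of $X$ is uniform on at most $n$ vectors that are $b$-bit, and $p,b\le n^\varepsilon$. No polynomial-time estimator satisfies*

$$\mathrm P\{\Delta_0(\hat\phi)\le n^{-1/3-\varepsilon}\}\ge1/2\tag{9}$$

*for all large $n$ and all these models. This remains true if the estimator is given the distribution of $X$.*

*Proof.* Suppose that such an estimator exists. Put $R=\lceil1/\varepsilon\rceil$. We construct a learner for $\eta_R$-Massart distributions on $b_0$-bit vectors in $\mathbb R^k$.

Let $n$ be large, to be chosen at the end, and set

$$J=\lceil n^{1/3+\varepsilon/2}\rceil,\qquad\delta=\frac1{5J},\qquad c_j=\frac{j-1/2}{J}.$$

Draw Massart examples $(U_j,\ell_j)$, $j\le J$. Write $f_j=f(U_j)$ for the unknown correct labels and $\eta_j=\mathrm P(\ell_j\ne f_j\mid U_j)$. Put $\bar U_j=(1,U_j)$, and define $2J$ points in dimension $p=k+2$ by

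$$x_{j,\sigma}=(j,\ \sigma\bar U_j),\qquad j\le J,\quad\sigma=\pm1.$$

*Step 1: simulated data.* Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $[1,2]$. Draw $X_1,\dots,X_n$ independently and uniformly from the points $x_{j,\sigma}$. When $X_i=x_{j,\sigma}$, let

$$Y_i=c_j+\delta\sigma\ell_j\theta_j+e_i,\tag{10}$$

with independent standard normal errors. Polynomially many digits of these responses can be generated in polynomial time, with total variation error $o(1)$.

Run the estimator on this sample, supplying the distribution of $X$ if required. Set $\hat f_j=1$ if $\hat\phi(x_{j,1})>\hat\phi(x_{j,-1})$, and $\hat f_j=-1$ otherwise.

*Step 2: ideal data.* For the analysis, condition on $U_1,\dots,U_J$ and replace (10) by

$$Y_i=c_j+\delta\sigma f_j\theta'_j+e_i,\qquad\theta'_j\sim\pi_{\eta_j}\text{ independently}.\tag{11}$$

By shifting the threshold of $f$ slightly and rescaling, we can find $\gamma$ with $0<f_j\gamma^T\bar U_j<1/2$ for all $j$. For $\beta=(1,\gamma)$ we have $\beta^Tx_{j,\sigma}=j+\sigma\gamma^T\bar U_j$. This index orders the support points first by $j$ and then by $\sigma f_j$. Since $1\le\theta_j'\le2$ and $4\delta<1/J$, the means in (11) have the same order and lie in $[0,1]$.

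Thus, given the $\theta'_j$, the ideal data are an iid sample from one of the models in the theorem, provided that

$$k+2\le n^\varepsilon,\qquad b_0+\lceil\log_2J\rceil\le n^\varepsilon,\qquad2J\le n.\tag{12}$$

By (8), each $j$ with $\hat f_j\ne f_j$ contributes at least $(2J)^{-1}(2\delta/5)=1/(25J^2)$ to $\Delta_0(\hat\phi)$. It follows from (9) that, for the ideal data, the event

$$\mathcal G=\Big\{J^{-1}\#\{j:\hat f_j\ne f_j\}\le50n^{-\varepsilon/2}\Big\}$$

has probability at least $1/2$.

*Step 3: the two samples are close in distribution.* Condition on the $U_j$ and the $X_i$, but not on the $\ell_j$. Let $N_j$ be the number of observations with first coordinate $j$. Since $J\le2\sqrt n$, Chernoff's bound gives $\max_jN_j\le2n/J$ with probability $1-o(1)$. On that event,

$$4\delta^2N_j\le\frac{8n}{25J^3}\le n^{-3\varepsilon/2}.$$

The responses in different groups are independent under both (10) and (11). Within group $j$, the variables $\sigma f_j(Y_i-c_j)$ have the forms in Lemma 6, with $A=\ell_jf_j\theta_j$ and $A'=\theta'_j$. These have the same first $R$ moments by Lemma 5. The total variation distance between the two laws of all the responses is therefore at most

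$$2Jn^{-3\varepsilon(R+1)/4}\le4n^{-1/4}.$$

The event $\mathcal G$ depends only on the $U_j$, the sample and the estimator's random choices. Hence it has probability at least $1/2-o(1)$ for the simulated data as well, uniformly over the Massart distribution.

*Step 4: recovering a halfspace.* We finish by subsampling, as in Kearns and Li (1993). There is an $M$, polynomial in $k$ and $1/\alpha$, with the following property. With probability at least $0.99$, every halfspace that agrees with $f$ on $M$ independent draws of $U$ disagrees with $f$ on a set of probability at most $\alpha/2$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

Choose $n$, polynomial in $k,b_0,1/\alpha$, so large that (9) and (12) apply, $J\ge M$, $50Mn^{-\varepsilon/2}\le0.01$ and $\mathrm P(\mathcal G)\ge0.45$. Select $M$ distinct indices at random from $\{1,\dots,J\}$, independently of everything else. The corresponding $U_j$ are iid. Given $\mathcal G$, all their labels $\hat f_j$ are correct with probability at least $0.99$.

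Use linear programming to find a halfspace consistent with these labels, if one exists. With probability at least $0.4$, it exists and has error at most $\mathrm{OPT}+\alpha/2$. Repeat the procedure five times and choose the best output on $O(\alpha^{-2})$ fresh examples. This gives error at most $\mathrm{OPT}+\alpha$ with probability at least $2/3$, contradicting Hypothesis M. ■

The theorem also covers binary responses, because $I(Y>0)$ satisfies (2) and has the same loss $\Delta_0$.

On the same class of models, Theorem 1 gives error $O(n^{-1/2+\varepsilon/2}\sqrt{\log n})$. For $\varepsilon<1/9$, the requirement (9) is therefore statistically attainable, and the obstacle is purely computational.

## 5 | SHARPNESS OF THE BARRIER

In this section we show that the exponent $1/3$ is attained in polynomial time. The construction combines leverage reduction (Cohen et al., 2015) with cutting planes. As in DWD, observations are weighted through their inverse distances to a hyperplane. Cutting planes and margin reweighting were used for noisy halfspaces by Cohen (1997), Chen, Koehler, Moitra, and Yau (2020) and Chandrasekaran, Kontonis, Stavropoulos, and Tian (2024).

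Assume (2) and condition on the predictors, which are $b$-bit. The system

$$v^T(X_i-X_j)\ge1\quad\text{whenever }\beta^TX_i>\beta^TX_j$$

is feasible. By the size bound for rational polyhedra (Schrijver, 1986, Chapter 10), it has a solution $v_0$ with $\|v_0\|_2\le2^L$, where $L$ is an explicit polynomial in $p$ and $b$. Enlarge $L$ so that $\|X_i\|_2\le2^L$ for all $i$. Every $v$ in the closed ball $\mathcal B$ of radius $2^{-L-2}$ about $v_0$ then satisfies

$$(m_i^q-m_j^q)\,v^T(X_j-X_i)\le0\qquad\text{for all }i,j,q.\tag{13}$$

### 5.1 | Detecting variation within a block

**Lemma 7.** *For every nonempty set $W$ of indices, one can compute from the predictors, in polynomial time, a subspace $F(W)\subset\mathbb R^W$ with the following properties. It contains the constants and has dimension at most $Cp\log n$. For every $q$, if $\mu$ is the average of $m^q$ over $W$, then*

$$\sum_{i\in W}|m_i^q-\mu|\le Cp\log n\max_{a\in F(W)\cap[0,1]^W}\sum_{i\in W}a_i(m_i^q-\mu).\tag{14}$$

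*Proof.* Put $\bar X_i=(1,X_i)$. For a nonempty set $S\subset W$, let $\tau=8(p+1)/|S|$ and start with weights $s_i=1$. Define the leverages

$$\lambda_i=s_i^2\bar X_i^T\Big(2^{-4L-2}I+\sum_{j\in S}s_j^2\bar X_j\bar X_j^T\Big)^{-1}\bar X_i.$$

While some $\lambda_i$ exceeds $\tau$, halve the weight of the first such index. Since $\lambda_i\le2^{4L+2}s_i^2\|\bar X_i\|_2^2$, this stops after polynomially many steps.

Immediately after $s_i$ is halved we have $\lambda_i>\tau/4$, and halving other weights cannot decrease $\lambda_i$. As $\sum_i\lambda_i\le p+1$, fewer than half of the weights are ever changed. Call $S^\circ=\{i\in S:s_i=1\}$ the core of $S$.

Start with $S=W$ and repeat the construction on $S\setminus S^\circ$ until no index remains. This partitions $W$ into at most $1+\log_2n$ cores. Let $F(W)$ be spanned by the indicators of the cores and, for each stage, the vectors $(s_i\theta^T\bar X_i)_{i\in S}$, $\theta\in\mathbb R^{p+1}$, extended by zero. This space has the stated dimension and contains the constants.

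Drop the superscript $q$, and let $\Gamma$ be the maximum in (14). Rescaling and shifting into $[0,1]^W$ shows that

$$\Big|\sum_if_i(m_i-\mu)\Big|\le2\Gamma\|f\|_\infty\qquad\text{for all }f\in F(W).\tag{15}$$

Consider a stage at which $m$ is nonconstant on $S^\circ$. Let $z_i=v_0^TX_i$. Let $\bar z$ and $\bar m$ be the means of $z$ and $m$ under probabilities proportional to $s_i$ on $S$. Put $f_i=s_i(z_i-\bar z)$, which corresponds to $\theta=(-\bar z,v_0)$.

Two core values of $z$ differ by at least one, so $\|f\|_2^2\ge1/2\ge2^{-4L-2}\|\theta\|_2^2$. The leverage bound and the Cauchy–Schwarz inequality give

$$\|f\|_\infty^2\le2\tau\|f\|_2^2\le2\tau\|f\|_\infty\|f\|_1.\tag{16}$$

Under the same probabilities, let $A_u=\mathrm P(m>u)$ and $B_t=\mathrm P(z>t)$. These two events are nested, because $m_i>m_j$ implies $z_i>z_j$. Hoeffding's covariance identity yields

$$\begin{aligned}\operatorname{cov}(m,z)&=\iint\{\min(A_u,B_t)-A_uB_t\}\,du\,dt\\&\ge\int A_u(1-A_u)\,du\int B_t(1-B_t)\,dt\ \ge\ \tfrac14\,\mathrm E|m-\bar m|\;\mathrm E|z-\bar z|.\end{aligned}$$

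The last step holds because each single integral is half the mean absolute difference between two independent copies. Using (16) and $\sum_Ss_i\le|S|$, we obtain

$$\sum_if_im_i\ge\frac{\|f\|_1}{4\sum_Ss_i}\sum_{i\in S}s_i|m_i-\bar m|\ge\frac{\|f\|_\infty}{64(p+1)}\sum_{i\in S^\circ}|m_i-\bar m|.$$

Since $\sum_if_i=0$, (15) gives $\sum_{S^\circ}|m_i-\bar m|\le128(p+1)\Gamma$. If $m$ is constant on the core, this bound also holds, with $\bar m$ taken to be that constant. In either case, applying (15) to the indicator of the core gives

$$\sum_{S^\circ}|m_i-\mu|\le2\sum_{S^\circ}|m_i-\bar m|+\Big|\sum_{S^\circ}(m_i-\mu)\Big|\le Cp\,\Gamma.$$

Summing over the cores proves (14). ■

### 5.2 | Estimation algorithm

We use the shallow-cut ellipsoid method (Grötschel, Lovász, & Schrijver, 1988, Section 3.3) in the following form. Suppose that a routine is given a rational ellipsoid $\mathcal E=\{v:(v-w)^TQ^{-1}(v-w)\le1\}$, and that it either stops or returns a rational $c\ne0$ such that

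$$c^Tv\le c^Tw+\frac{\sqrt{c^TQc}}{p+1}\qquad\text{for all }v\in\mathcal B\cap\mathcal E.\tag{17}$$

Then the method, started from the ball of radius $2^{L+1}$ about the origin, reaches a stop after a number of calls polynomial in $p$ and $L$. All the ellipsoids have polynomial bit length.

Let $N$ be an integer within a factor two of $(p^{7/2}n\log n)^{2/3}$, and now put $J=\lfloor n/N\rfloor$. If $J<2$, the bound in Theorem 4 below is trivial and any direction may be returned. Let $\nu$ be an integer between $C_0p\sqrt N\log n$ and twice that number, where $C_0$ is the constant in Lemma 8. Put

$$\Lambda=\lceil2(p+1)\sqrt p\,\rceil,\qquad T=(2p\Lambda+1)\nu.$$

Given $(w,Q)$, the routine proceeds as follows.

1. Let $w^\circ=w+(\zeta,\zeta^2,\dots,\zeta^p)$. Choose $\zeta>0$, of polynomial bit length, so small that $w^\circ$ preserves all strict inequalities among the $w^TX_i$ and separates distinct $X_i$. Sort by $w^{\circ T}X_i$, breaking ties by index. Divide the first $JN$ indices into consecutive blocks $W_1,\dots,W_J$ of size $N$.

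2. For all $k<l$ and $q\in\{Y_1,\dots,Y_n\}$, use linear programming to maximize
$$\frac1N\sum_{i\in W_k}\sum_{j\in W_l}a_i(\tilde Y_i^q-\tilde Y_j^q)\tag{18}$$
over $a\in F(W_k)\cap[0,1]^{W_k}$. If every maximum is at most $T$, stop and return $\tilde w=w^\circ$. Otherwise fix $k,l,q,a$ for which (18) exceeds $T$.

3. From an $LDL^T$ factorization of $Q$, find a rational square matrix $A$ with $Q\preceq AA^T\preceq4Q$. Let $\mathcal T$ consist of the columns of $A/\{2(p+1)\}$ and their negatives. Write $d_{ij}=X_j-X_i$. Assign each pair $(i,j)\in W_k\times W_l$ with $d_{ij}\ne0$ to the first $t\in\mathcal T$ that maximizes $t^Td_{ij}$. Let $\mathcal P_t$ be the set of pairs assigned to $t$.

4. Form the distance-weighted sums
$$c_t=\frac1N\sum_{(i,j)\in\mathcal P_t}a_i(\tilde Y_i^q-\tilde Y_j^q)\frac{d_{ij}}{(w+t)^Td_{ij}}.$$
Return the $c_t$ for which $c_t^T(w+t)$ is largest.

The denominators are positive, since $w^Td_{ij}\ge0$ and $t^Td_{ij}>0$ on $\mathcal P_t$. If a returned vector is zero, or if the polynomial limit on the number of calls is reached, the algorithm outputs an arbitrary direction.

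### 5.3 | Error bound

The same responses are reused in every call, so we need a uniform bound on the noise. Call an array $(\rho_{ij})$ on $W_k\times W_l$ *admissible* if it is identically one, or equals $I(d_{ij}=0)$, or has the form

$$\rho_{ij}=\begin{cases}v^Td_{ij}/u^Td_{ij},&d_{ij}\in H,\\0,&\text{otherwise}.\end{cases}$$

In the last case, $H$ is an intersection of at most $2p$ open or closed halfspaces through the origin. We also require $u^Td_{ij}>0$ and $|v^Td_{ij}|\le u^Td_{ij}$ whenever $d_{ij}\in H$.

**Lemma 8.** *For a sufficiently large absolute constant $C_0$, with conditional probability at least $1-1/n$,*

$$\Big|\frac1N\sum_{i\in W_k}\sum_{j\in W_l}a_i\rho_{ij}(\xi_i^q-\xi_j^q)\Big|\le\nu\tag{19}$$

*for all pairs of distinct blocks that step 1 can produce, all $a\in F(W_k)\cap[0,1]^{W_k}$, all admissible $\rho$ and all $q$.*

*Proof.* By Sauer's lemma, $M$ linear forms on $\mathbb R^r$ have at most $(M+1)^{2r}$ sign patterns. There are thus $n^{O(p)}$ possible pairs of blocks, and $n^{O(p^2)}$ possible traces of $H$ on the differences.

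Round each $\rho_{ij}$ down to a multiple of $1/n$. Given the trace of $H$, the rounded array is determined by the signs of the forms

$$(u,v)\mapsto v^Td_{ij}-(r/n)u^Td_{ij},\qquad r=-n,\dots,n.$$

This gives $n^{O(p)}$ possibilities. Finally, $F(W_k)\cap[0,1]^{W_k}$ has a $1/n$-net in the supremum norm with at most $(3n)^{Cp\log n}$ points.

The two approximations change the left side of (19) by at most $4$. The logarithm of the total number of choices is at most $Cp^2\log^2n$. For each choice, the sum is a linear combination of $2N$ coordinates of $\xi^q$ with coefficients in $[-1,1]$. Lemma 3 and a union bound complete the proof. ■

**Theorem 4.** *Suppose that (2) holds and that $X$ takes values in $\mathbb Q^p$. The algorithm runs in time polynomial in $n$, $p$ and the bit length of the observed predictors, and*

$$\mathrm E\,\Delta(\tilde w)\le C\Big(\frac{p^{10}\log^5n}{n}\Big)^{1/3}.$$

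*Proof.* Each call takes polynomial time, and the number of calls is polynomially bounded. For the error bound, work on the event of Lemma 8.

We first verify (17). Pairs with $d_{ij}=0$ have $m_i^q=m_j^q$, so they contribute at most $\nu$ to (18). The other pairs contribute exactly $\sum_tc_t^T(w+t)$. The returned vector therefore satisfies

$$c_t^T(w+t)>(T-\nu)/(2p)=\Lambda\nu,$$

and in particular it is nonzero.

For $v\in\mathcal E$ and $(i,j)\in\mathcal P_t$,

$$|v^Td_{ij}|\le w^Td_{ij}+\|A^Td_{ij}\|_2\le w^Td_{ij}+\Lambda t^Td_{ij}\le\Lambda(w+t)^Td_{ij}.$$

The set $\mathcal P_t$ is defined by $2p$ homogeneous linear inequalities in $d_{ij}$. Taking $u=\Lambda(w+t)$ thus gives an admissible array. If also $v\in\mathcal B$, then (13) and (19) give

$$c_t^Tv\le\Lambda\nu<c_t^Tw+c_t^Tt.$$

Since $c_t^Tt\le\|A^Tc_t\|_2/\{2(p+1)\}\le\sqrt{c_t^TQc_t}/(p+1)$, condition (17) holds. Hence the algorithm stops in step 2.

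Now fix any real $q$, and let $\mu_k$ be the average of $m^q$ over the final block $W_k$. The vector $\tilde Y^q$ is either constant or one of those examined in step 2. The stopping rule and (19) therefore give

$$\sum_{i\in W_k}a_i(m_i^q-\mu_l)\le2T\qquad\text{for all }k<l\text{ and }a\in F(W_k)\cap[0,1]^{W_k}.\tag{20}$$

Put $\mu_k^*=\max_{l\le k}\mu_l$. Taking $a=\mathbf 1$ in (20) shows that $0\le\mu_k^*-\mu_k\le2T/N$. Taking $l=k+1$ then gives, for $k<J$,

$$\sum_{i\in W_k}a_i(m_i^q-\mu_k)\le4T+N(\mu_{k+1}^*-\mu_k^*).$$

Apply Lemma 7 and sum over $k<J$. The last terms telescope, so

$$\sum_{k<J}\sum_{i\in W_k}|m_i^q-\mu_k^*|\le Cp\log n\,(JT+N).$$

Assign the value $\mu_k^*$ to block $k$, and the value $\mu_J^*$ to any leftover indices. The last block and the leftover indices add at most $2N$ to the error.

Indices tied under $\tilde w$ have the same predictor, and hence the same value of $m^q$. Give each tied group whichever of its assigned values is closest to that common value. This does not increase the error, and it produces a member of $\mathcal M_{\tilde w}$. Consequently,

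$$\Delta_n(\tilde w)\le Cp\log n\Big(\frac{p^{7/2}\log n}{\sqrt N}+\frac Nn\Big)\le C\Big(\frac{p^{10}\log^5n}{n}\Big)^{1/3}.$$

The exceptional event contributes at most $1/n$ to the expectation, and Lemma 4 completes the proof. ■

## 6 | DISCUSSION

For monotone single-index models with arbitrary predictors, the advantage of reduction over regression depends on the computation allowed. Suppose that $p$ and the bit length of the predictors are at most $n^a$. As $a\downarrow0$, the best worst-case exponent for the loss (3) tends to $1/2$. Under Hypothesis M, the best polynomial-time exponent tends to $1/3$, the exponent of isotonic regression. Under that hypothesis, no choice of classifier, kernel or slicing scheme can combine polynomial time, nearly parametric accuracy and validity for all predictor distributions.

The results have several limits. They concern one index and monotone links. The barrier is a conditional, worst-case statement in which $p$ grows with $n$, so it does not conflict with root-$n$ theory for smooth links and regular designs. It is proved for the loss (3), and we do not claim it for the angle to $\beta$. The algorithm of Section 5 serves to identify the exponent, and its dependence on $p$ has not been optimized.

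It remains open whether the logarithm in Theorem 1 can be removed, and which conditions on $X$ are the weakest that restore the root-$n$ rate in polynomial time.
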